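\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}

\title{Private Information Delivery by Overlapping Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information delivery (PID), $N$ servers share common randomness, and each stores $M$ of $K$ messages uncoded. They must hand one message to a user and hide its index. For $N\geq\lceil K/M\rceil$, Sun proved that the capacity lies between $1/\lceil K/M\rceil$ and $M/K$, gave conditions on $N$ under which each bound is tight, and found an achievable rate for the remaining values of $N$. We give a short proof of all these results. Sun's Cauchy matrix codes are replaced by one scheme in which every message symbol is a plain sum of answer symbols. The scheme works over every finite field, and its analysis uses no linear algebra. For every $L\geq 1$, it delivers an $L$-symbol message with the least possible download, $\lceil LK/M\rceil$ symbols, provided that $N\geq\lceil LK/M\rceil-(L-1)(\lfloor K/M\rfloor-1)$. Sun's three achievable rates follow from three choices of $L$.
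\end{abstract}

\section{Introduction}
Suppose that $K$ messages are spread over $N$ servers, with $M$ whole messages at each server. A user is to receive one of the messages and learn nothing about which one it is. The servers that lack this message cannot simply stay silent, since their silence would point to it. How much must the servers send? This is the private information delivery (PID) problem of Sun~\cite{Sun_PID}. Its capacity $C$ is the best possible ratio of message length to total download.

For a one-bit message, the dining cryptographers protocol~\cite{Chaum} gives the answer~\cite{Sun_Anonymous,Sun_PID}. Take $\lceil K/M\rceil$ servers that together hold all the messages. Each sends a random-looking bit, and a server that holds the desired bit makes sure that the sum equals it. When $M$ does not divide $K$, longer messages can do better. For this case, \cite{Sun_PID} builds a decoder from a Cauchy matrix, over a field with at least as many elements as there are downloaded symbols. The encoders come from the null space of the decoder and the inverses of its submatrices, and privacy comes from a determinant computation. Vaidya and Rajan~\cite{Vaidya_Rajan}, who extend PID to coded storage, rely on maximum distance separable (MDS) codes in a similar way.

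Plain sums turn out to be enough, if we let them overlap. Take $K=3$, $M=2$, $N=3$. Let the desired message consist of two bits $(u,v)$, and let the servers share a random bit $z$.
\[
\begin{array}{|c|c|c|c|}\hline
 & \mbox{Server 1} & \mbox{Server 2} & \mbox{Server 3}\\ \hline
\mbox{Messages held} & W_1,W_2 & W_3,W_1 & W_2,W_3\\ \hline
\mbox{To deliver } W_1=(u,v) & u+v+z & v+z & z\\ \hline
\mbox{To deliver } W_2=(u,v) & u+z & z & v+z\\ \hline
\mbox{To deliver } W_3=(u,v) & z & u+z & u+v+z\\ \hline
\end{array}
\]
In each case the answers $A_1,A_2,A_3$ are independent uniform bits, and the message is $(A_1+A_2,\,A_2+A_3)$. Two dining cryptographers sums share the bit $A_2$, which raises the rate from $1/2$ to $2/3$.

Our contribution is to show that this works in general. We use one sum per message symbol, and consecutive sums share at most one answer symbol. The sums can then be set to their targets one at a time, by subtraction. This fact, proved by a short induction (Lemma~\ref{lemma:solve}), replaces the MDS code and removes the condition on the field size. Together with a counting converse, it gives Theorems 1--3 of~\cite{Sun_PID} in full. We also prove optimality in the small settings treated there, without enumerating storage designs.

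Several ingredients are borrowed. From~\cite{Sun_PID} we take the split of the servers into a group with disjoint storage and a group with cyclic storage, the use of uniform answers with a fixed decoder, and the ideas behind the two general converses. In particular, Lemma~\ref{lemma:cut} is Lemma~1 of~\cite{Sun_PID}; we reprove it and sum it over the messages directly, as in~\cite{Vaidya_Rajan}. It is also remarked in~\cite{Sun_PID} that the third scheme there covers the other two. Sending a random solution of the decoding equations is coset coding~\cite{Ozarow_Wyner}, and our way of cutting a table is a form of McNaughton's wrap-around rule~\cite{McNaughton}. In index coding, Vaddi and Rajan~\cite{Vaddi_Rajan} avoid large fields by constructing matrices whose adjacent rows are independent; we do not need their construction. To our knowledge, the overlapping sums are new to PID. No cited result is used in the proofs.

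\bigskip
{\it Notation: We write $[a:b]$ for the set of integers $i$ with $a\leq i\leq b$, and $A_{\mathcal I}$ for $(A_i)_{i\in\mathcal I}$. We write $X\sim Y$ when $X$ and $Y$ have the same distribution.}

\section{Problem Statement}
We use the model of~\cite{Sun_PID}. Fix a finite field $\mathbb F_p$ and integers $1\leq M\leq K$ and $N\geq 1$. Entropies are in base $p$. The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_p^L$. Server $n$ holds $W_{\mathcal S_n}$, where $\mathcal S_n\subseteq[1:K]$ has size $M$. All servers know a random variable $Z$ that is independent of the messages, and they know the index of the desired message.

When that index is $k$, Server $n$ sends an answer $A_n^{[k]}$ of $D_n\geq 0$ symbols, computed from $W_{\mathcal S_n}$ and $Z$. For every $k\in[1:K]$, a scheme must satisfy
\begin{align}
&\mbox{[Correctness]} && H\big(W_k\mid A^{[k]}_{[1:N]}\big)=0, \label{corr}\\
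&\mbox{[Privacy]} && \big(A^{[k]}_{[1:N]},W_k\big)\sim\big(A^{[1]}_{[1:N]},W_1\big). \label{privacy}
\end{align}
Its download is $D=D_1+\dots+D_N$ and its rate is $R=L/D$. The capacity $C$ is the supremum of $R$ over all message lengths, storage sets and schemes. In~\cite{Sun_PID} the scheme may also choose the field. All our bounds hold for each field separately, so they hold under that convention too.

\section{Results}
The first theorem finds the least download for each message length, once there are enough servers. Define
\begin{equation}
N^*(L)=\Big\lceil\frac{LK}{M}\Big\rceil-(L-1)\Big(\Big\lfloor\frac KM\Big\rfloor-1\Big). \label{nstar}
\end{equation}

\begin{theorem}\label{thm:download}
Over any finite field and for any $L\geq1$, every PID scheme for messages of $L$ symbols has $D\geq\lceil LK/M\rceil$. If $N\geq N^*(L)$, then $D=\lceil LK/M\rceil$ is attained by a scheme that uses only additions, subtractions and $D-L$ symbols of common randomness.
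\end{theorem}

Section~\ref{sec:download} contains the proof. The second theorem collects Theorems 1--3 of~\cite{Sun_PID}, and is deduced in Section~\ref{sec:capacity}.

\begin{theorem}[Sun]\label{thm:capacity}
Let $N\geq\lceil K/M\rceil$ and $g=\gcd(K,M)$. Over any finite field, the following hold.
\begin{enumerate}
\item[(a)] $1/\lceil K/M\rceil\leq C\leq M/K$.
\item[(b)] If $N\geq\frac Kg-(\frac Mg-1)(\lfloor\frac KM\rfloor-1)$, then $C=M/K$.
\item[(c)] If $N=\lceil K/M\rceil$, then $C=1/\lceil K/M\rceil$.
\item[(d)] $\displaystyle C\geq\frac{l}{N+(l-1)(\lfloor K/M\rfloor-1)}$, where $\displaystyle l=\left\lfloor\frac{(N-\lfloor K/M\rfloor+1)M}{K-(\lfloor K/M\rfloor-1)M}\right\rfloor$.
\end{enumerate}
\end{theorem}

Bound (d) is tight in the following two examples from~\cite{Sun_PID}. Short proofs appear in Section~\ref{sec:examples}.

\begin{example}
For $M=3$, $K=7$ and $N=4$, the capacity is $2/5$.
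\end{example}

\begin{example}
For $M=4$, $K=5$ and $N\in\{3,4\}$, the capacity is $(N-1)/N$.
\end{example}

\section{Proof of Theorem \ref{thm:download}}\label{sec:download}
\subsection{Converse: $D\geq\lceil LK/M\rceil$}
Let $\mathcal N_k$ be the set of servers that hold $W_k$.

\begin{lemma}\label{lemma:cut}
Every scheme satisfies $\sum_{n\in\mathcal N_k}D_n\geq L$ for all $k$.
\end{lemma}

{\it Proof:} Let $U$ consist of $Z$ and all messages other than $W_k$. It is independent of $W_k$, and it determines the answers of the servers outside $\mathcal N_k$. By (\ref{corr}), $W_k$ is then a function of $U$ and $A^{[k]}_{\mathcal N_k}$. Hence $L=H(W_k\mid U)\leq H(A^{[k]}_{\mathcal N_k})\leq\sum_{n\in\mathcal N_k}D_n$.
\hfill\QED

\medskip
Each server belongs to $M$ of the sets $\mathcal N_k$, so summing over $k$ gives $MD\geq KL$. The bound follows because $D$ is an integer.

\subsection{Achievability: $D=\lceil LK/M\rceil$ when $N\geq N^*(L)$}
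\subsubsection{Example with $K=8$, $M=3$, $L=3$}
Draw a table with one column per message and one row per message symbol. Cut it into eight pieces $a,\dots,h$ of three cells each.
\[
\begin{array}{c|ccc|ccccc|l}
 & W_1&W_2&W_3&W_4&W_5&W_6&W_7&W_8&\mbox{User computes}\\ \hline
\mbox{Row 1} & a&a&a& d&d&d&e&e & a+d+e\\
\mbox{Row 2} & b&b&b& e&f&f&f&g & b+e+f+g\\
\mbox{Row 3} & c&c&c& g&g&h&h&h & c+g+h
\end{array}
\]
One server owns $a,b,c$, and five more own one piece each. A server stores the three messages in whose columns its cells lie. Each piece carries one answer symbol, denoted by the same letter, and the user adds the symbols that occur in each row.

To deliver $W_4=(w_1,w_2,w_3)$, look at its column, which contains $d,e,g$. The owners of these pieces know $W_4$. The other five symbols are taken from the common randomness, and then
\[
g=w_3-c-h,\qquad e=w_2-b-f-g,\qquad d=w_1-a-e.
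\]
This gives rate $3/8$ with six servers, even over $\mathbb F_2$. The scheme of~\cite{Sun_PID} for the same parameters uses a field of size at least $8$.

\subsubsection{General proof with arbitrary $K,M,L$}\label{sec:general}
Put $t=\lfloor K/M\rfloor-1\geq0$ and $K'=K-tM\geq M$.

\medskip\noindent{\bf Storage.}
Cut an $L\times K$ table into pieces as follows. For $n\in[1:t]$, the cells of each row in columns $[(n-1)M+1:nM]$ form a piece, and Server $n$ owns these $L$ pieces. List the cells of the last $K'$ columns row by row, from left to right, and cut the list after every $M$ cells. Each resulting piece (the last may be shorter) is owned by a new server. In total there are
\[
D=tL+\lceil LK'/M\rceil=\lceil LK/M\rceil
\]
pieces and $D-(L-1)t=N^*(L)$ owners. A server stores $W_k$ if it owns a cell in column $k$. This is at most $M$ messages, and spare room is filled arbitrarily. Servers that own no piece send nothing.

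The pieces have two properties.
\begin{enumerate}
\item[(P1)] No piece has two cells in the same column.
\item[(P2)] Each piece lies in one row or in two adjacent rows, and at most one piece meets both of two given adjacent rows.
\end{enumerate}
Only the pieces cut from the list need checking. Such a piece has at most $M\leq K'$ consecutive cells, so it can neither repeat a column nor meet three rows. If it meets rows $j$ and $j+1$, then it is the piece that contains the last cell of row $j$.

\medskip\noindent{\bf Decoding.}
Each piece $P$ carries one symbol $x_P\in\mathbb F_p$, sent by its owner. From the answer vector $x\in\mathbb F_p^D$, the user computes $y(x)=(y_1,\dots,y_L)$, where
\[
y_j=\sum_{P\ \text{meets row}\ j}x_P .
\]

\noindent{\bf Encoding.}
Fix the desired index $k$. Let $P_j$ be the piece that contains cell $(j,k)$, and write $x_j$ for $x_{P_j}$. The pieces $P_1,\dots,P_L$ are distinct by (P1), and their owners store $W_k$.

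\begin{lemma}\label{lemma:solve}
Let $m\in[1:L]$, and give arbitrary values to all symbols other than $x_1,\dots,x_m$. Then $x_1,\dots,x_m$ can be chosen, using additions and subtractions, so that $y_1,\dots,y_m$ take any prescribed values.
\end{lemma}

{\it Proof:} To \emph{set row $j$} means to let $x_j$ be the prescribed value of $y_j$ minus the other terms of that sum. For $m=1$, set row 1. For $m\geq2$ we use induction. By (P2), $P_m$ meets none of the rows $1,\dots,m-2$, and none of $P_1,\dots,P_{m-2}$ meets row $m$.

If $P_m$ does not meet row $m-1$, then $x_m$ does not occur in $y_1,\dots,y_{m-1}$. Apply the induction hypothesis and then set row $m$.

If $P_m$ meets row $m-1$, then $P_{m-1}$ does not meet row $m$, again by (P2). So none of $x_1,\dots,x_{m-1}$ occurs in $y_m$. Set row $m$ and then apply the induction hypothesis.
\hfill\QED

\medskip
Let $Z$ be uniform on $\mathbb F_p^{D-L}$. Place its coordinates, in a fixed order, on the $D-L$ pieces other than $P_1,\dots,P_L$. Compute $x_1,\dots,x_L$ by the procedure of Lemma~\ref{lemma:solve}, so that $y(x)=W_k$. The owners of $P_1,\dots,P_L$ can each run this procedure, since they know $W_k$ and $Z$. All other symbols depend on $Z$ alone. So the answers respect the storage, and (\ref{corr}) holds.

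\medskip\noindent{\bf Privacy.}
The vector $x$ contains $Z$ and determines $W_k=y(x)$. Thus $(W_k,Z)\mapsto x$ is an injection between two sets of size $p^D$, and hence a bijection. So for every $k$, the pair formed by the answers and the desired message is $(x,y(x))$ with $x$ uniform on $\mathbb F_p^D$. The map $y$ does not depend on $k$, which proves (\ref{privacy}).
\hfill\QED

\section{Proof of Theorem \ref{thm:capacity}}\label{sec:capacity}
\subsection{Parts (a), (b) and (d): Three choices of $L$}
Theorem~\ref{thm:download} gives $C\leq M/K$. It also gives $C\geq L/\lceil LK/M\rceil$ whenever $N\geq N^*(L)$.

For (a), take $L=1$. Then $N^*(1)=\lceil K/M\rceil$ and the rate is $1/\lceil K/M\rceil$.

For (b), take $L=M/g$. Then $LK/M=K/g$ is an integer, so the rate is $M/K$ and (\ref{nstar}) is the stated threshold.

For (d), take $L=l=\lfloor(N-t)M/K'\rfloor$, with $t$ and $K'$ as in Section~\ref{sec:general}. We have $l\geq1$ because $NM\geq K$. Since $lK'/M\leq N-t$, we get $N^*(l)=t+\lceil lK'/M\rceil\leq N$. The download is $N^*(l)+(l-1)t\leq N+(l-1)t$, as required.

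\subsection{Part (c): Optimality of $R=1/\lceil K/M\rceil$}
Let $q=\lceil K/M\rceil-1$. Any $q$ servers hold at most $qM<K$ messages, so some message is held only outside them. By Lemma~\ref{lemma:cut},
\begin{equation}
\mbox{any $N-q$ servers together send at least $L$ symbols.} \label{rest}
\end{equation}
When $N=q+1$, this says that $D_n\geq L$ for every $n$. Hence $R\leq1/N$, which matches (a).
\hfill\QED

\section{Optimality for Examples 1 and 2}\label{sec:examples}
Theorem~\ref{thm:capacity}(d) gives the stated rates, so only the upper bounds remain. Number the servers so that $D_1\geq\dots\geq D_N$.

In Example 1 we have $q=2$. Then (\ref{rest}) gives $D_3+D_4\geq L$, and therefore $D_2\geq L/2$. The servers hold $12$ copies of $7$ messages, so some message is held by at most one server, and Lemma~\ref{lemma:cut} gives $D_1\geq L$. Thus $D\geq5L/2$ and $R\leq2/5$.

In Example 2 we have $q=1$. Then (\ref{rest}) gives $L\leq D-D_1\leq(1-1/N)D$, so $R\leq(N-1)/N$.

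\section{Discussion}
The rates of~\cite{Sun_PID} all come from cutting an $L\times K$ table into pieces of at most $M$ cells. The download is the number of pieces, and the threshold on $N$ is the number of owners.

Correctness and privacy use only (P1) and (P2), so other cuttings are allowed, and they can save servers. For $K=5$, $M=3$ and $L=3$, both properties hold for
\[
\begin{array}{ccccc}
W_1&W_2&W_3&W_4&W_5\\ \hline
a&a&a&c&c\\
c&d&e&e&e\\
b&b&b&d&d
\end{array}
\]
One server can own both $a$ and $b$, so $C=3/5$ already at $N=4$. For these parameters, Theorem~\ref{thm:capacity}(b) asks for five servers, and Theorem~\ref{thm:capacity}(d) gives at most $1/2$ for $N\leq4$. Hence the threshold in (b) is not always necessary, and the rate in (d) is not always optimal. A footnote in Section~7 of~\cite{Sun_PID} had left the latter question open. We have not determined the capacity for general $N$ between the values in (c) and (b).

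\end{document}
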